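\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\bf Four points on a line and strong duality for quadratic programs with non-alternating constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract}\ Nguyen and Sheu proved an $\mathcal S$-procedure and polynomial solvability for quadratic programs with two quadratic constraints whose level sets do not alternate. We give a short, self-contained proof. It rests on one observation: a polynomial of degree at most two cannot be alternately negative and nonnegative at four points of a line. No canonical forms, separation theorems, $\mathcal S$-lemma with equality or rank-one decompositions are used. Several of the original hypotheses turn out to be unnecessary.

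\medskip
{\bf Key words} Non-convex quadratic programming, level sets, non-intersecting constraints, $\mathcal S$-procedure, strong duality, SDP relaxation.
\end{quote}

\section{Introduction}

By a quadratic function we mean a real polynomial of degree at most two. Given three such functions on $\R^n$, with $f(x)=x^TAx+2a^Tx+a_0$ and $A$ symmetric, we consider
\[
{\rm(P)}\qquad \nu=\inf\{f(x):\ g(x)\le0,\ h(x)\le0\}.
\]
We abbreviate $\{x:p(x)\le 0\}$ to $\{p\le0\}$, and likewise for the other relations. With the convention $\inf\emptyset=+\infty$, put
\[
\D=\{g\le0\}\cap\{h\le0\},\qquad \nu_p=\inf\{f(x):\ p(x)\le0\}.
\]
A one-constraint problem, such as the one defining $\nu_p$, is called a [QP1QC].

Nguyen and Sheu \cite[2020]{NS20} introduced the class [Non-Alter] of problems (P) with the following two properties.

\medskip
\noindent{\bf Assumption 1:} If $p\in\{g,h\}$ vanishes on $\D$, then $\D=\{p=0\}$.

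\noindent{\bf Assumption 2:} The function $h$ does not take both a positive and a negative value on $\{g=0\}$, nor does $g$ on $\{h=0\}$.

\medskip
\noindent The class extends one studied by Ye and Zhang \cite[2003]{YZ}. The main result of \cite{NS20} comes in three parts. Under three further hypotheses, recalled in Section 2, the systems
\begin{equation}\label{sys}
\begin{cases} g(x)>0,\\ h(x)\ge0\end{cases}
\qquad\text{and}\qquad
\begin{cases} g(x)\ge0,\\ h(x)>0\end{cases}
\end{equation}
are both unsolvable \cite[Theorem 3.1]{NS20}. If moreover neither $g$ nor $h$ is affine, then for each $\gamma\in\R$ the statements
\begin{itemize}
\item[$({\rm S}_1)$] $f\ge\gamma$ on $\D$,
\item[$({\rm S}_2)$] $f-\gamma+\lambda_1g+\lambda_2h\ge0$ on $\R^n$ for some $\lambda_1,\lambda_2\ge0$
\end{itemize}
are equivalent \cite[Theorem 4.2]{NS20}. Finally, under Assumptions 1 and 2 alone, $\nu$ is computable in polynomial time \cite[Theorem 4.3]{NS20}.

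The earlier work on such constraints follows three approaches.
\begin{itemize}
\item{[Separation]} The proof in \cite{NS20} imports a classification of the quadrics that separate a quadratic sublevel set \cite[2019]{NS19}, and the $\mathcal S$-lemma with equality \cite[2016]{XWS}\cite[2019]{NS19}. It adds a case analysis by rank and a study, in canonical coordinates, of a largest ball touching $\{g=0\}$. Separation is also the basic tool of Wang, Sheu and Nguyen \cite[2026]{WSN}.
\item{[Convex hulls]} Joyce and Yang \cite[2024]{JY} describe the lifted closed convex hull of a set with non-intersecting constraints. They use the asymptotic cones of quadrics and the recession cone of the hull.
\item{[Rank one]} Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite[2023]{AKW} and Arima, Kim and Kojima \cite[2024]{AKK}\cite[2025]{KKA} derive exact SDP relaxations from non-intersection conditions by working in the semidefinite cone.
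\end{itemize}
The last two approaches start from non-intersection as a hypothesis. For [Non-Alter] it has to be proved: it is the unsolvability of \eqref{sys}, whose proof is the longest in \cite{NS20}.

We derive all three parts from Lemma \ref{line}, which is proved by looking at four collinear points. Section 2 sorts out the hypotheses. Section 3 proves the lemma and applies it to $\pm h$ to settle \eqref{sys}. Section 4 applies it to $f-\gamma$ and obtains
\[
\nu=\max\{\nu_g,\nu_h\}\qquad\text{unless $g$ and $h$ are both affine.}
\]
The same lemma yields the classical $\mathcal S$-lemma, so the only results we import are standard algorithms.

\section{Which hypotheses are needed and which are not?}

The further hypotheses of \cite{NS20} are numbered 3, 4 and 5 there. Assumption 3 asks that $f,g,h$ be non-constant, that $\D\neq\emptyset$, and that neither constraint be redundant:
\begin{equation}\label{N}
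\D\ne\{g\le0\}\quad\text{and}\quad\D\ne\{h\le0\}. \tag{N}
\end{equation}
Assumption 4 asks that $g$ and $h$ each take both signs. Assumption 5 excludes a particular one-variable configuration. We need only \eqref{N} for the unsolvability of \eqref{sys}, and Assumption 4 follows from it.

Recall that a local minimizer of a quadratic function is a global one, since the gradient vanishes there and the Hessian is positive semidefinite.

\begin{lemma}\label{closure}
Under Assumption 1 and \eqref{N}, the sets $\{h<0\}$ and $\{h>0\}$ are non-empty, and their closures are $\{h\le0\}$ and $\{h\ge0\}$. The same holds for $g$.
\end{lemma}

\begin{proof}
If $h\le0$ everywhere, then $\D=\{g\le0\}$. If $h\ge0$ everywhere, then $h$ vanishes on $\D$, and Assumption 1 gives $\D=\{h=0\}=\{h\le0\}$. Both contradict \eqref{N}, so $h$ takes both signs. A zero of $h$ is therefore neither a local minimizer nor a local maximizer, and so it lies in both closures. The case of $g$ is symmetric.
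\end{proof}

For the equivalence of $({\rm S}_1)$ and $({\rm S}_2)$ we shall not need \eqref{N}. Besides Assumptions 1 and 2, we require only that $g,h$ are not both affine and that each takes a negative value. The next two members of [Non-Alter] show that neither requirement can be deleted.

\begin{example}
Let $f=-x^2$, $g=x-1$ and $h=-x-1$ on $\R$. Then $\nu=-1$, but $f+\lambda_1g+\lambda_2h$ is always unbounded below.
\end{example}

\begin{example}[adapted from \cite{XWS}]
Let $f=x_1x_2$ and $g=-h=x_1^2$ on $\R^2$. Then $\nu=0$, and again $f+\lambda_1g+\lambda_2h$ is always unbounded below.
\end{example}

\section{Unsolvability of the systems \eqref{sys}}

\begin{theorem}\label{unsolv}
If Assumptions 1, 2 and \eqref{N} hold, both systems in \eqref{sys} are unsolvable. In particular, $\{g=0\}\cup\{h=0\}\subset\D$.
\end{theorem}

The statement of the next lemma is known. It is contained in \cite[Theorem 1]{NS19} (see also \cite[Lemma 5]{WSN}) and follows from \cite[Theorem 3]{XWS}. Our simplification consists in proving it directly and then using nothing else. Restricting to a line is a familiar device in proofs of the $\mathcal S$-lemma; compare Yuan \cite[1990]{Yuan} and the survey \cite[2007]{PT}.

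\begin{lemma}\label{line}
Let $p,q$ be quadratic functions with $q\ge0$ on $\{p=0\}$. Suppose that $p$ is not affine, or that $q$ is affine. Then
\[
\{q<0\}\subset\{p<0\}\quad\text{or}\quad\{q<0\}\subset\{p>0\}.
\]
\end{lemma}

\begin{proof}
Suppose not. As $p$ has no zero in $\{q<0\}$, there are $u,v\in\{q<0\}$ with $p(u)<0<p(v)$. Between $u$ and $v$ lies a zero of $p$, at which $q\ge0$. So $q$ is not affine, and by hypothesis the quadratic part $x^TPx$ of $p$ is not identically zero. A non-zero polynomial cannot vanish on a ball. Hence, after moving $v$ slightly, we may also assume that $(v-u)^TP(v-u)\ne0$.

The polynomial $t\mapsto p(u+t(v-u))$ now has degree exactly two and opposite signs at $0$ and $1$. It therefore has one root $s\in(0,1)$ and one real root $r\notin[0,1]$. The function $\varphi(t)=q(u+t(v-u))$ satisfies
\[
\varphi(0)<0,\qquad \varphi(s)\ge0,\qquad \varphi(1)<0,\qquad \varphi(r)\ge0 .
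\]
By the first three inequalities $\varphi$ is not convex. Having degree at most two, it is concave. Thus $\varphi\ge0$ on the interval between $s$ and $r$. This interval contains $0$ or $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unsolv}]
The theorem is symmetric in $g$ and $h$, so we may assume that $g$ is not affine or that both are affine. In either case $p=g$ and $q=\pm h$ meet the affinity condition of Lemma \ref{line}.

We first show that $h\le0$ on $\{g=0\}$. Suppose not. Then $h\ge0$ on $\{g=0\}$ by Assumption 2, and Lemma \ref{line} puts $\{h<0\}$ inside $\{g<0\}$ or inside $\{g>0\}$. Taking closures with Lemma \ref{closure}, we get
\[
\{h\le0\}\subset\{g\le0\}\quad\text{or}\quad\{h\le0\}\subset\{g\ge0\}.
\]
The first inclusion violates \eqref{N}. The second makes $g$ vanish on $\D$, so that $\{g=0\}=\D\subset\{h\le0\}$ by Assumption 1, contrary to our supposition.

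Lemma \ref{line} with $q=-h$ now shows that $g$ has a constant strict sign on $\{h>0\}$. By \eqref{N}, some point satisfies $g\le0<h$. Hence $\{h>0\}\subset\{g<0\}$, and taking closures gives $\{h\ge0\}\subset\{g\le0\}$. These two inclusions say that the two systems are unsolvable.
\end{proof}

\section{Solving (P) in the class [Non-Alter]}

As in \cite{NS20}, we show that one constraint by itself cuts off a sublevel set of $f$ that misses $\D$, and then apply the classical $\mathcal S$-lemma.

\begin{theorem}\label{max}
If Assumptions 1 and 2 hold and $g,h$ are not both affine, then $\nu=\max\{\nu_g,\nu_h\}$.
\end{theorem}

\begin{proof}
Clearly $\nu\ge\max\{\nu_g,\nu_h\}$, with equality if \eqref{N} fails. So assume \eqref{N} and, by symmetry, that $g$ is not affine. Let $\gamma\le\nu$ be real. By Theorem \ref{unsolv} we have $\{g=0\}\subset\D$, so Lemma \ref{line} applies to $p=g$ and $q=f-\gamma$. It leaves two cases.

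-- If $\{f<\gamma\}\subset\{g>0\}$, then $\nu_g\ge\gamma$.

-- If $\{f<\gamma\}\subset\{g<0\}$, then $\{f<\gamma\}\subset\{h>0\}$, because $\{f<\gamma\}$ misses $\D$. Hence $\nu_h\ge\gamma$.

Since $\gamma\le\nu$ was arbitrary, $\max\{\nu_g,\nu_h\}\ge\nu$.
\end{proof}

The next result is Yakubovich's $\mathcal S$-lemma, which \cite{NS20} quotes; see \cite{PT}. We include a proof because it also follows from Lemma \ref{line}. The slack variable is borrowed from \cite{XWS}, and choosing the multiplier as an extremal ratio is a standard idea.

\begin{lemma}\label{slemma}
Let $p,q$ be quadratic functions such that $p$ takes a negative value and $q\ge0$ on $\{p\le0\}$. Then $q+\lambda p\ge0$ on $\R^n$ for some $\lambda\ge0$.
\end{lemma}

\begin{proof}
On $\R^{n+1}$ put $\hat p(x,y)=p(x)+y^2$ and $\hat q(x,y)=q(x)$. Then $\hat p$ is not affine, and $\hat q\ge0$ on $\{\hat p\le0\}$. Let
\[
\lambda=\inf_{\{\hat p<0\}}\frac{\hat q}{-\hat p}\in[0,\infty),
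\]
so that $\hat q+\lambda\hat p\ge0$ on $\{\hat p\le0\}$. Suppose that $\hat q+\lambda\hat p$ is negative at a point of $\{\hat p>0\}$. For $\mu$ slightly larger than $\lambda$, the function $\hat q+\mu\hat p$ is still negative there. It is also negative at some point of $\{\hat p<0\}$, by the definition of $\lambda$, and it is nonnegative on $\{\hat p=0\}$. This contradicts Lemma \ref{line}. So $\hat q+\lambda\hat p\ge0$ everywhere, and we set $y=0$.
\end{proof}

Let $M(p)$ be the symmetric matrix, indexed from $0$ to $n$, for which $p(x)=\binom1x^TM(p)\binom1x$. Then $p\ge0$ on $\R^n$ if and only if $M(p)\succeq0$. The SDP relaxation of (P) and its dual have the values
\begin{align*}
\nu_{\rm SP}&=\inf\{M(f)\bullet X:\ M(g)\bullet X\le0,\ M(h)\bullet X\le0,\ X_{00}=1,\ X\succeq0\},\\
\nu_{\rm SD}&=\sup\{\gamma:\ M(f-\gamma+\lambda_1g+\lambda_2h)\succeq0,\ \lambda_1,\lambda_2\ge0\},
\end{align*}
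and weak duality gives $\nu_{\rm SD}\le\nu_{\rm SP}\le\nu$.

\begin{theorem}\label{sproc}
Suppose that Assumptions 1 and 2 hold, that $g,h$ are not both affine, and that each of them takes a negative value. Then $({\rm S}_1)$ and $({\rm S}_2)$ are equivalent for every $\gamma\in\R$, and one of the two multipliers can be taken to be zero. Consequently $\nu_{\rm SD}=\nu_{\rm SP}=\nu$.
\end{theorem}

\begin{proof}
Plainly $({\rm S}_2)$ implies $({\rm S}_1)$. If $({\rm S}_1)$ holds, Theorem \ref{max} gives $p\in\{g,h\}$ with $\nu_p\ge\gamma$, and Lemma \ref{slemma} with $q=f-\gamma$ gives $({\rm S}_2)$. Thus $\nu_{\rm SD}\ge\gamma$ for every real $\gamma\le\nu$.
\end{proof}

\begin{theorem}\label{poly}
Under Assumptions 1 and 2,
\[
\nu=\begin{cases}
\max\{\nu_g,\ \nu_h,\ \nu_{-gh}\}&\text{if $g$ and $h$ are both affine},\\
\max\{\nu_g,\ \nu_h\}&\text{otherwise}.
\end{cases}
\]
Hence $\nu$ is obtained from at most three instances of {\rm[QP1QC]}, and is computable in polynomial time.
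\end{theorem}

\begin{proof}
The second line is Theorem \ref{max}. Let $g,h$ be affine, so that $-gh$ is a quadratic function. The set $\D$ is contained in each of $\{g\le0\}$, $\{h\le0\}$ and $\{-gh\le0\}$, and it suffices to show that it equals one of them. If it equals neither of the first two, Theorem \ref{unsolv} gives $gh<0$ outside $\D$, so it equals the third.

The polynomial solvability of [QP1QC] is standard, and is also used in \cite{NS20}. For completeness we recall how $\nu_p$ is found exactly, as an algebraic number or $\pm\infty$, from rational data.

-- If $M(p)\succeq0$, then $\{p\le0\}=\{x:M(p)\binom1x=0\}$ is empty or an affine subspace. Minimizing $f$ over it is linear algebra.

-- Otherwise $p$ takes a negative value, and Lemma \ref{slemma} gives
\[
\nu_p=\sup\{\gamma:\ Z=M(f-\gamma+\lambda p)\succeq0,\ \lambda\ge0\}.
\]
Here $Z\succeq0$ holds exactly when all coefficients of $t\mapsto\det(tI+Z)$ are nonnegative. These are polynomials in $(\gamma,\lambda)$ of degree at most $n+1$, computable by interpolation. For a fixed number of variables, quantifier elimination over the reals takes time polynomial in the number, degrees and bit sizes of the polynomials \cite[1992]{Ren}. Eliminating $\lambda$ and isolating the real roots in $\gamma$ yields $\nu_p$.
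\end{proof}

\begin{remark}
The equality $\nu_{\rm SP}=\nu$ already holds under the hypotheses of Theorem \ref{max}, with no Slater condition. It suffices to show that $M(f)\bullet X\ge\nu_p$ for each feasible $X$ and each $p\in\{g,h\}$ with $\nu_p>-\infty$. If $p$ takes a negative value, this follows from Lemma \ref{slemma} and weak duality. Otherwise $M(p)\succeq0$. Using the Schur complement, write
\[
X=\tbinom1x\tbinom1x^T+\sum_i\tbinom0{y_i}\tbinom0{y_i}^T .
\]
Since $M(p)\bullet X\le0$, all these vectors lie in the kernel of $M(p)$. So $p$ vanishes at $x$ and on each line $x+\R y_i$. As $f$ is bounded below on these lines, $y_i^TAy_i\ge0$. Therefore $M(f)\bullet X\ge f(x)\ge\nu_p$.
\end{remark}

\subsection{Recovering an optimal solution}

Suppose that a problem in [Non-Alter] has an optimal solution $x^*$. As in \cite{NS20}, we reduce the search for one to solving an attained [QP1QC], for which see \cite[2014]{HLS}. Condition \eqref{N} can be tested, since $\D=\{g\le0\}$ means $\inf\{-h(x):g(x)\le0\}\ge0$, and symmetrically. If \eqref{N} fails or $g,h$ are both affine, the proof of Theorem \ref{poly} shows that (P) is itself a [QP1QC].

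Otherwise we may assume $\nu=\nu_g$, by Theorem \ref{max}. This value is attained at $x^*$, so we can compute a minimizer $\bar x$ of $f$ on $\{g\le0\}$.

-- If $h(\bar x)\le0$, then $\bar x$ solves (P).

-- If $h(\bar x)>0$, then $g(\bar x)<0$ by Theorem \ref{unsolv}. So $\bar x$ is a local, hence global, minimizer of $f$, and $\{f=\nu\}$ is the affine subspace $L=\{x:Ax+a=0\}$. Since $x^*\in L$, there is a point $z\in L$ with $h(z)\le0$, and finding one is an unconstrained quadratic problem on $L$. The segment $[\bar x,z]\subset L$ contains a zero of $h$. By Theorem \ref{unsolv} this zero lies in $\D$, so it solves (P).

\section{Closing Discussions}

Theorems \ref{unsolv}, \ref{sproc} and \ref{poly} contain Theorems 3.1, 4.2 and 4.3 of \cite{NS20}, respectively. Assumption 5 is never used, and the $\mathcal S$-procedure allows one affine constraint. Computing $\nu$ no longer requires deciding which of Assumptions 3--5 hold.

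The saving comes from the order of the argument. In \cite{NS20}, information on $\{h=0\}$ is first converted into a multiplier by the $\mathcal S$-lemma with equality, whose exceptional case has to be excluded, and the multiplier is then converted into an inclusion of sublevel sets. Lemma \ref{line} gives the inclusion at once. Applying it to the constraint of larger degree avoids the exceptional case, and a multiplier is needed only at the last step.

\end{document}
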